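# Approximating polynomial global optimization problems with convex polynomial constraints via an auxiliary function method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the global minimization of a polynomial of degree $d$ in $n$ variables under $m$ convex polynomial constraints of bounded degree, given a ball inside the feasible set and a ball containing it. An auxiliary function is built from a penalty term and a distance term. A local search on it either produces a distant feasible point or stops at a point whose Hessian yields valid inequalities. This alternative leads to a deterministic method that runs in polynomial time, in real arithmetic, for fixed $d$. It returns two feasible points whose objective values differ by at least a fraction $(Cn\log 2m)^{-d/2}$ of the range of the objective. The best published guarantee known to us for general polytopes is of order $n^{1-3d/2}$. For polytopes, our bound also controls the error of the first reformulation–linearization relaxation. The exponent $d/2$ cannot be lowered below $(d-1)/2$, either for that relaxation or for low-degree polynomial tests.

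*Keywords:* Constrained global optimization; Auxiliary function method; Polynomial programming; Approximation ratio

## 1. Introduction

We study the global minimization problem

$$
(P)\qquad \begin{cases}\min f(x)\\ \text{s.t. } g_i(x)\le 0,\quad i=1,\dots,m,\\ x\in\mathbb R^n.\end{cases}
$$

Here $f$ is an arbitrary polynomial of degree at most $d$, where $d\ge2$. The $g_i$ are convex polynomials of degree at most $q$, where $q\ge2$ is fixed. Bounds on the variables count among the $g_i$, and linear equations are assumed to have been eliminated. We are given a ball contained in the feasible set $S$ and a ball containing $S$. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $S$, and let $\Delta=f_{\max}-f_{\min}$.

Exact methods for such problems certify their answers, but may take exponential time. Heuristic methods are faster, but usually certify nothing. Zhu and Ali [1] proposed a heuristic of this kind for general smooth constraints. It runs local searches on an auxiliary function that combines a penalty term with the distance to a reference point, and it needs no tuned penalty weight. Their convergence analysis, however, counts only the chance that a random starting point is already nearly optimal. This leaves open whether a polynomial number of such local searches can guarantee anything about the global optimum.

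We say that a method has *ratio* $\Theta$ if it returns $x^-,x^+\in S$ with

$$
\Delta\le\Theta\,\bigl(f(x^+)-f(x^-)\bigr). \tag{1}
$$

Inequality (1) supplies a verified lower bound on $f_{\min}$. It also implies the customary relative guarantee

$$
f(x^-)-f_{\min}\le(1-1/\Theta)\,\Delta . \tag{2}
$$

Some restriction on the constraints is necessary, since without convexity it is NP-hard to find a feasible point.

Earlier results are mostly stated in the form (2). Under a standard complexity assumption, no constant ratio is possible even for quadratic programming [3]. For quadratic objectives, Vavasis [4] obtained ratio $O(n^2)$ under linear constraints, and Fu, Luo and Ye [5] obtained $O(m^2)$ under ellipsoidal ones. For fixed degree $d$, He, Li and Zhang [6] obtained $O(n^{d/2-1})$ on a ball, and the same up to logarithms on an intersection of concentric ellipsoids. So [7] gained a logarithmic factor for forms on the sphere.

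For a general convex set, the bound of [6] is $O(n^{d/2-1}t^d)$, where $t$ is the ratio between enclosing and inscribed ellipsoids. As $t$ can be $n$ even with optimal rounding, this gives $O(n^{3d/2-1})$. An elementary argument gives $O(n^{d-1})$: in the multilinear form of $f$, enumerate $d-1$ arguments over a barycentric spanner [8] and optimize the last. In both bounds, the loss relative to the ball is a power of $n$ whose exponent grows linearly with $d$.

We show that this loss can be kept to a single factor $n$, up to logarithms, for every fixed degree. Our auxiliary function method has ratio

$$
\Theta=(C_q\,n\log 2m)^{d/2}, \tag{3}
$$

where $C_q$ depends only on $q$. For polynomially many constraints this improves both of the above bounds for every $d\ge3$. No symmetry or semidefinite representation of $S$ is needed.

The method differs from that of [1] in two ways. Its distance term repels, as in a filled function [2]. More importantly, it makes use of searches that get stuck. Each of these gives a bound that is tight only near its reference point. We show that bounds from a tree of suitable reference points multiply, with a loss independent of the dimension.

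Several ingredients are known. Nesterov [10] derived global bounds for quadratic forms on $\ell_p$-balls from second-order conditions, and the logarithmic loss for symmetric constraints appears in [10,11]. Products of constraints are the basis of the reformulation–linearization technique (RLT) [9]. Conditioning is a standard way to round such relaxations [12]. We also use the round-or-cut principle [13] and the determinant update of [14].

Section 2 introduces the auxiliary function, and Section 3 describes the method. Section 4 proves (3) and its consequence for RLT. Section 5 gives test problems that limit further improvement.

## 2. Auxiliary function and its properties

We count arithmetic operations, comparisons and square roots on real numbers. Let $B$ be the Euclidean unit ball. The shallow-cut ellipsoid method [15] finds an affine change of variables after which

$$
B\subseteq S\subseteq RB,\qquad 1\le R=O(n^{3/2}). \tag{4}
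$$

Its cost is polynomial in $m$, $n$ and the logarithm of the ratio of the two given radii. We assume (4) from now on. We also assume that $f(0)=0$, that $f$ is not constant, and that no $g_i$ vanishes identically. Every $g_i$ is then negative in the interior of $S$.

Put $\nu=n+1$ and $\bar x=(1,x)\in\mathbb R^\nu$. A vector $\ell\in\mathbb R^\nu$ is identified with the affine function $\ell(x)=\ell^{\mathrm T}\bar x$. For a positive semidefinite matrix $A$, write $\|v\|_A^2=v^{\mathrm T}Av$. For a convex function $g$, write

$$
D_g(z,x)=g(z)-g(x)-\nabla g(x)^{\mathrm T}(z-x).
$$

**Lemma 1.** *There is $\kappa=\kappa(q)\ge1$ such that, for every convex polynomial $g$ of degree at most $q$ and all $x,z$, with $h=z-x$,*

$$
\max\{h^{\mathrm T}\nabla^2g(x)h,\ h^{\mathrm T}\nabla^2g(z)h,\ D_g(x,z)\}\le\kappa D_g(z,x).
$$

**Proof.** The polynomial $w(t)=h^{\mathrm T}\nabla^2g(x+th)h$ is nonnegative, and $D_g(z,x)=\int_0^1(1-t)w(t)\,dt$. The three quantities on the left are $w(0)$, $w(1)$ and $\int_0^1tw(t)\,dt$. Each is at most $\max_{[0,1]}w$. The norms $\max_{[0,1]}|w|$ and $\int_0^1(1-t)|w|\,dt$ are equivalent on polynomials of degree at most $q-2$. □

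Fix a reference point $\mu\in S$ and a positive semidefinite $\nu\times\nu$ matrix $A$. Let $c=\mu/2$, so that $c+B/2\subseteq S$ by (4). Define

$$
G_i=1+\frac{g_i}{|g_i(c)|},\qquad a_i=\nabla G_i(c),\qquad 
\psi_i(x)=\bigl(a_i^{\mathrm T}(x-c)\bigr)^2+D_{G_i}(x,c).
$$

Thus $G_i(c)=0$ and $S=\{x:G_i(x)\le1 \text{ for all } i\}$. Each $\psi_i$ is a nonnegative convex polynomial of degree at most $q$ that vanishes at $c$.

With $r=2+\lceil\log_2m\rceil$, the penalty term and the auxiliary function are

$$
p(x)=\sum_{i=1}^m\psi_i(x)^r,\qquad 
T(x)=p(x)-\frac k2\,\|\bar x-\bar c\|_A^2 . \tag{5}
$$

We always take $k=r/512$, and use the tolerance $\epsilon=(16R)^{-2}$.

**Lemma 2.** (1) *If $p(x)\le2r$, then $c+(x-c)/8\in S$ and $\|x-c\|\le16R$.*

(2) *On $c+B/2$ we have $\psi_i\le3$.*

**Proof.** (1) We have $\psi_i(x)\le(2r)^{1/r}\le2$. By convexity, $y=c+(x-c)/8$ satisfies $\psi_i(y)\le1/4$. Hence

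$$
G_i(y)=a_i^{\mathrm T}(y-c)+D_{G_i}(y,c)\le\tfrac12+\tfrac14 .
$$

So $y\in S$, and $\|y-c\|\le2R$.

(2) If $\|h\|\le1/2$, then $\pm a_i^{\mathrm T}h\le G_i(c\pm h)\le1$. It follows that $D_{G_i}(c+h,c)\le2$. □

**Lemma 3.** *A local search on $T$ started at $c$ finds, in time polynomial in $m,n,R,\|A\|$, a point $x$ with $T(x)\le0$ and $p(x)\le2r$, such that either $p(x)\ge r$ or*

$$
\|\nabla T(x)\|\le\epsilon,\qquad \nabla^2T(x)\succeq-\epsilon I. \tag{6}
$$

**Proof.** By Lemma 2(2) and the bound on the degree, the derivatives of $\psi_i$ of orders one to three have norm at most $\Lambda=O_q(R^q)$ on $c+17RB$. This follows by restriction to lines through $c$ and polarization. We take $\Lambda\ge1$.

Suppose $p(x)<r$. Within distance $1/(r\Lambda)$ of $x$ we have $\psi_i\le r^{1/r}(1+1/r)$, so $\psi_i^j\le3r$ for $0\le j\le r$. On this neighborhood, the first three derivatives of $p$ and of $T$ are therefore bounded by a number $\Lambda'\ge r\Lambda$ that is polynomial in $m,R,\|A\|$.

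While $p(x)<r$ and (6) fails, take a step of length $\delta=\epsilon/\Lambda'$. If the gradient condition fails, move along $-\nabla T(x)$. Otherwise move along a unit vector $v$ with $v^{\mathrm T}\nabla^2T(x)v<-\epsilon$ and $v^{\mathrm T}\nabla T(x)\le0$. Such a vector is found by symmetric Gaussian elimination.

By Taylor's formula, each step lowers $T$ by at least $\epsilon\delta^2/3$ and changes $p$ by at most one. All iterates thus have $p\le2r$. By Lemma 2 they have $T\ge-\frac k2\|A\|(16R)^2$, which bounds the number of steps. □

Call a pair $(L,\ell)$, consisting of a matrix with $\nu$ columns and an affine function, *valid* if

$$
\|L\bar z\|\le\ell(z)\qquad\text{for all } z\in S.
$$

Put $\sigma=3\cdot10^7\kappa^2r$. We have not tried to reduce the constant.

**Theorem 1.** *From the point $x$ of Lemma 3 one can compute either*

(1) *a point $y\in S$ with $\|\bar y\|_A\ge1$, or*

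(2) *valid pairs $(L_i,\ell_i)$, $i=0,\dots,m+1$, such that*

$$
A\preceq\sum_iL_i^{\mathrm T}L_i,\qquad \sum_i\ell_i(\mu)^2\le\sigma. \tag{7}
$$

**Proof.** If $\|\bar c\|_A\ge1$, take $y=c$. Assume from now on that $\|\bar c\|_A<1$.

*Case 1: $p(x)\ge1$.* If $p(x)\ge r$, then $T(x)\le0$ gives $k\|\bar x-\bar c\|_A^2\ge2r$. Otherwise (6) holds. Convexity gives $\nabla\psi_i(x)^{\mathrm T}(x-c)\ge\psi_i(x)$, and so

$$
k\|\bar x-\bar c\|_A^2=\bigl(\nabla p(x)-\nabla T(x)\bigr)^{\mathrm T}(x-c)\ge rp(x)-1\ge r/2 .
$$

In both situations $\|\bar x-\bar c\|_A\ge16$. The point $y=c+(x-c)/8$ is feasible by Lemma 2, and $\|\bar y\|_A\ge2-1=1$.

*Case 2: $p(x)<1$.* Now (6) holds, and $\psi_i(x)<1$ for all $i$. Put

$$
b_i=\nabla G_i(x),\quad H_i=\nabla^2G_i(x),\quad 
M_i=a_ia_i^{\mathrm T}+b_ib_i^{\mathrm T}+H_i,\quad w_i=\psi_i(x)^{r-2}.
$$

By Hölder's inequality, $\sum_iw_i\le m^{2/r}\le4$. We have $|a_i^{\mathrm T}(x-c)|\le1$ and

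$$
\nabla\psi_i(x)=\bigl(2a_i^{\mathrm T}(x-c)-1\bigr)a_i+b_i,\qquad 
\nabla^2\psi_i(x)=2a_ia_i^{\mathrm T}+H_i .
$$

Consequently

$$
\nabla^2p(x)=\sum_i\Bigl(r\psi_i^{r-1}\nabla^2\psi_i+r(r-1)\psi_i^{r-2}\nabla\psi_i\nabla\psi_i^{\mathrm T}\Bigr)\preceq18r^2\sum_iw_iM_i .
$$

Every $v\in\mathbb R^\nu$ has a unique representation $v=t\bar c+(0,h)$. The Hessian condition in (6) gives

$$
\|v\|_A^2\le2t^2+2\|(0,h)\|_A^2
\le2t^2+\frac{36r^2}{k}\sum_iw_i\|h\|_{M_i}^2+\frac{2\epsilon}{k}\|h\|^2 . \tag{8}
$$

We next bound $\|z-c\|_{M_i}$ on $S$ by an affine function. Consider

$$
s_i(z)=1-a_i^{\mathrm T}(z-c),\qquad s_i'(z)=1-G_i(x)-b_i^{\mathrm T}(z-x).
$$

On $S$ we have $s_i(z)\ge0$ and $s_i'(z)\ge D_{G_i}(z,x)\ge0$. Since $D_{G_i}(x,c)\le1$, Lemma 1 yields, for $z\in S$,

$$
s_i'(c)=1+D_{G_i}(c,x)\le1+\kappa,\qquad 
\|x-c\|_{H_i}^2\le\kappa,\qquad 
\|z-x\|_{H_i}^2\le\kappa s_i'(z).
$$

It follows that

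$$
\begin{aligned}
|a_i^{\mathrm T}(z-c)|&\le1+s_i(z),\\
|b_i^{\mathrm T}(z-c)|&=|s_i'(c)-s_i'(z)|\le1+\kappa+s_i'(z),\\
\|z-c\|_{H_i}&\le2\kappa+s_i'(z).
\end{aligned}
$$

Adding these inequalities, we obtain

$$
\|z-c\|_{M_i}\le u_i(z):=s_i(z)+2s_i'(z)+5\kappa,\qquad z\in S. \tag{9}
$$

Here $u_i(c)\le10\kappa$. As $u_i$ is affine and $0,\mu\in S$, we have $0\le u_i(\mu)=2u_i(c)-u_i(0)\le20\kappa$.

Factor $M_i=U_i^{\mathrm T}U_i$. For $v=t\bar c+(0,h)$, define

$$
\begin{aligned}
L_0v&=\sqrt2\,t,&\ell_0&=\sqrt2,\\
L_iv&=6r\sqrt{w_i/k}\;U_ih,&\ell_i&=6r\sqrt{w_i/k}\;u_i\qquad(1\le i\le m),\\
L_{m+1}v&=\sqrt{2\epsilon/k}\;h,&\ell_{m+1}&=2R\sqrt{2\epsilon/k}.
\end{aligned}
$$

These pairs are valid by (4) and (9). The first inequality in (7) is (8). Finally,

$$
\sum_i\ell_i(\mu)^2\le2+\frac{36r^2}{k}\cdot4\cdot400\kappa^2+\frac{16}{r}\le\sigma .\qquad\square
$$

Theorem 1 shows that a search which fails to escape still yields inequalities that hold on all of $S$. They may be weak far from $\mu$. At $\mu$ itself they lose only the factor $\sigma=O_q(\log2m)$.

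## 3. Auxiliary function method

Let $e_0=(1,0,\dots,0)\in\mathbb R^\nu$. We regard a tensor $Z$ of order $d$ on $\mathbb R^\nu$ both as a vector and as a multilinear form $Z(v_1,\dots,v_d)$. Write

$$
\|Z\|_A^2=\langle Z,(A\otimes\dots\otimes A)Z\rangle .
$$

Let $\mathcal A$ be the affine space of symmetric tensors with $Z(e_0,\dots,e_0)=1$, and let

$$
\mathcal M=\operatorname{conv}\{\bar z^{\otimes d}:z\in S\}\subseteq\mathcal A .
$$

There is a symmetric tensor $F$ with $f(x)=\langle F,\bar x^{\otimes d}\rangle$. Problem $(P)$ amounts to minimizing the linear function $\langle F,Z\rangle$ over $\mathcal M$.

Exact separation from $\mathcal M$ is intractable. The next result replaces it by a weaker test, in which the tensor $Z$ selects the reference points.

**Theorem 2.** *Let $Z\in\mathcal A$ and $A\succeq0$. With at most $(m+2)^d$ local searches and $(m+n)^{O(d)}$ further operations, one obtains one of the following:*

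(a) *a point $y\in S$ with $\|\bar y\|_A\ge1$;*

(b) *a linear functional $\phi$ with $\phi\ge0$ on $\mathcal M$ and $\phi(Z)<0$;*

(c) *the bound $\|Z\|_A\le\sigma^{d/2}$.*

**Proof.** We build a tree of depth $d$. A node $\alpha$ at depth $j$ is a sequence $(L^1,\ell^1),\dots,(L^j,\ell^j)$ of valid pairs, and the root is the empty sequence. Define

$$
\begin{aligned}
\pi(\alpha)&=Z(\ell^1,\dots,\ell^j,e_0,\dots,e_0),\\
N(\alpha)&=\bigl\|(L^1\otimes\dots\otimes L^j\otimes A^{1/2}\otimes\dots\otimes A^{1/2})Z\bigr\|.
\end{aligned}
$$

At the root, $\pi=1$ and $N=\|Z\|_A$.

*Inner nodes.* For $j<d$, form the vector

$$
v=Z(\ell^1,\dots,\ell^j,\,\cdot\,,e_0,\dots,e_0)\in\mathbb R^\nu,
$$

whose first coordinate is $\pi(\alpha)$. Test whether $v$ lies in the cone $\mathcal C=\{t\bar z:t\ge0,\ z\in S\}$.

If $v\notin\mathcal C$, we find an affine function $\ell$ that is nonnegative on $S$ and has $\ell^{\mathrm T}v<0$. Indeed, write $v=(t,h)$. If $t<0$, take $\ell=e_0$. If $t=0$, take $\ell=(R,-h/\|h\|)$. If $t>0$, take minus the linearization at $h/t$ of a constraint violated there. Then

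$$
\phi(Z')=Z'(\ell^1,\dots,\ell^j,\ell,e_0,\dots,e_0)
$$

gives (b), since at $Z'=\bar z^{\otimes d}$ with $z\in S$ it is a product of nonnegative numbers.

If $v\in\mathcal C$, write $v=\pi(\alpha)\bar\mu$ with $\mu\in S$, taking $\mu=0$ when $v=0$. Apply Theorem 1 at $\mu$. Its first alternative gives (a). In its second alternative, create $m+2$ children $\alpha_i$ by appending the pairs $(L_i,\ell_i)$ to $\alpha$. Then

$$
\pi(\alpha_i)=\ell_i^{\mathrm T}v=\pi(\alpha)\,\ell_i(\mu)\ge0 .
$$

Kronecker multiplication by positive semidefinite matrices preserves the semidefinite order. The two inequalities in (7) therefore give

$$
N(\alpha)^2\le\sum_iN(\alpha_i)^2,\qquad 
\sum_i\pi(\alpha_i)^2\le\sigma\,\pi(\alpha)^2 . \tag{10}
$$

*Leaves.* Suppose a leaf has $N(\alpha)>\pi(\alpha)$. Let $U=(L^1\otimes\dots\otimes L^d)Z/N(\alpha)$, and put

$$
\phi(Z')=Z'(\ell^1,\dots,\ell^d)-\bigl\langle U,(L^1\otimes\dots\otimes L^d)Z'\bigr\rangle .
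$$

Then $\phi(Z)<0$, while for $z\in S$,

$$
\phi(\bar z^{\otimes d})\ge\prod_j\ell^j(z)-\prod_j\|L^j\bar z\|\ge0 .
$$

This gives (b). In the remaining case $N\le\pi$ at every leaf, and (10) gives

$$
\|Z\|_A^2\le\sum_{\text{leaves}}N(\alpha)^2\le\sum_{\text{leaves}}\pi(\alpha)^2\le\sigma^d .\qquad\square
$$

The method keeps a list $Y$ of feasible points and a matrix

$$
\Gamma=\sum_{y\in Y}\lambda_y\,\bar y\bar y^{\mathrm T},\qquad \lambda_y\ge0,\quad\sum_y\lambda_y=1 . \tag{11}
$$

Distance is measured by $A=\Gamma^{-1}/(4\nu)$, so the local searches look for points that the list represents poorly. Outcome (a) improves the list, and outcome (b) discards a tensor. Outcome (c) will show that the list already accounts for the objective value of the tensor.

Let $Y_d\subseteq S$ be the set of averages of at most $d$ points of $Y$, with repetitions allowed. Put

$$
J=\dim\mathcal A=\binom{n+d}{d}-1,\qquad w=(36\nu)^{-d/2},\qquad 
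N_L=1+\Bigl\lceil2J(J+1)\ln\frac{8J(2R)^d}{w}\Bigr\rceil .
$$

**Algorithm** (*Auxiliary Function Method*).

*Step* 1. Let $Y$ consist of $0$ and the $2n$ signed coordinate vectors, with equal weights in (11). Set $\chi=1$.

*Step* 2. Let $E$ be the ball in $\mathcal A$ with center $e_0^{\otimes d}$ and radius $(2R)^d$. Set $j=0$.

*Step* 3. Apply Theorem 2 to the center $Z$ of $E$, with $A=\Gamma^{-1}/(4\nu)$.

*Step* 3.1. In case (a), add $y$ to $Y$, replace $\Gamma$ by $(1-\frac1{2\nu})\Gamma+\frac1{2\nu}\bar y\bar y^{\mathrm T}$, and repeat Step 3.

*Step* 3.2. In case (b), keep the functional $\phi$ and go to Step 4.

*Step* 3.3. In case (c), set $\phi=\chi\langle F,\cdot\rangle$ and go to Step 4.

*Step* 4. Replace $E$ by the smallest ellipsoid containing $\{Z'\in E:\phi(Z')\ge\phi(Z)\}$, and increase $j$ by one. If $j<N_L$, go to Step 3. Otherwise, if $\chi=1$, set $\chi=-1$ and go to Step 2.

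*Step* 5. Output a minimizer $x^-$ and a maximizer $x^+$ of $f$ over $Y_d$.

## 4. Convergence of the algorithm

We first bound the number of changes to the list.

**Lemma 4.** *Step 3.1 is executed at most $4\nu\ln(4\nu R^2)$ times. Throughout the algorithm, $\Gamma\succeq\nu^{-1}(4\nu R^2)^{-4}I$.*

**Proof.** Initially $\Gamma\succeq I/\nu$, and always $\Gamma\preceq4R^2I$. Put $\tau=1/(2\nu)$. In Step 3.1 we have $\bar y^{\mathrm T}\Gamma^{-1}\bar y\ge4\nu$, so $\det\Gamma$ is multiplied by

$$
(1-\tau)^{\nu-1}\bigl(1-\tau+\tau\,\bar y^{\mathrm T}\Gamma^{-1}\bar y\bigr)\ge\tfrac12(3-\tau)\ge\tfrac{11}8 .
$$

This proves the first assertion. The second follows because each new matrix dominates $1-\tau$ times the old one, and $1-\tau\ge\exp(-1/\nu)$. □

**Lemma 5.** *For every symmetric tensor $G$ of order $d$ and every matrix of the form (11),*

$$
\|G\|_\Gamma\le6^d\max_{x\in Y_d}|\langle G,\bar x^{\otimes d}\rangle| .
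$$

**Proof.** By (11), $\|G\|_\Gamma^2$ is a weighted average of the numbers $G(\bar y_1,\dots,\bar y_d)^2$ with $y_1,\dots,y_d\in Y$. Let $x_I$ be the average of the $y_j$ with $j\in I$. The polarization identity reads

$$
G(\bar y_1,\dots,\bar y_d)=\frac1{d!}\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,|I|^d\,\langle G,\bar x_I^{\otimes d}\rangle .
$$

The absolute values of the coefficients sum to at most $2^dd^d/d!\le6^d$. □

We can now prove the main result.

**Theorem 3.** *Let $f$ have degree at most $d$, let $g_1,\dots,g_m$ be convex polynomials of degree at most $q$, and let (4) hold. The algorithm stops after $(m+n)^{O_q(d)}$ operations. Its output points are feasible and satisfy*

$$
f_{\max}-f_{\min}\le\Theta\,\bigl(f(x^+)-f(x^-)\bigr),\qquad 
\Theta=4(144\nu\sigma)^{d/2}\le(C_q\,n\log2m)^{d/2}.
$$

**Proof.** By Lemma 4, both $|Y|$ and $\|A\|$ stay polynomially bounded in $n$. Also $|Y_d|\le(|Y|+1)^d$. The operation count follows from Lemma 3, Theorem 2 and the value of $N_L$. Feasibility follows from the convexity of $S$.

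Let $\omega=f(x^+)-f(x^-)$. Since $0\in Y$, $f(0)=0$ and the list only grows, we have $|f|\le\omega$ on $Y_d$ at all times. Whenever Step 3.3 is executed, the Cauchy–Schwarz inequality, Lemma 5 and outcome (c) give

$$
|\langle F,Z\rangle|\le\|F\|_\Gamma\,\|Z\|_{\Gamma^{-1}}\le6^d\omega\,(4\nu\sigma)^{d/2}=\Theta\omega/4 . \tag{12}
$$

Next we bound the volume of $\mathcal M$ in $\mathcal A$. A unit direction in $\mathcal A$ is a symmetric tensor $G$ with $\|G\|=1$ whose polynomial vanishes at $0$. Lemma 5, applied to the initial matrix $\Gamma\succeq I/\nu$, shows that this polynomial has modulus at least $w$ somewhere on $S$. So $\mathcal M$ has width at least $w$ in every direction. Choose $J$ chords of $\mathcal M$ successively, each having a component of length at least $w$ orthogonal to the earlier ones. Their convex hull has volume at least $w^J/J!$, and hence

$$
\operatorname{vol}\mathcal M\ge(w/J)^J .
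$$

Fix $\chi\in\{1,-1\}$, and let $z^*$ maximize $\chi f$ on $S$. The set

$$
\mathcal M'=\tfrac34(\bar z^*)^{\otimes d}+\tfrac14\mathcal M\subseteq\mathcal M
$$

has volume at least $(w/4J)^J$. The initial ball contains $\mathcal M$ and has volume at most $(2(2R)^d)^J$. Each execution of Step 4 multiplies the volume of $E$ by at most $\exp(-1/(2J+2))$; see [15]. By the choice of $N_L$, the final ellipsoid has smaller volume than $\mathcal M'$. Some $Z'\in\mathcal M'$ is therefore cut off.

A cut from Step 3.2 removes no point of $\mathcal M$. Hence $Z'$ is removed by a cut from Step 3.3, at a center $Z$ that satisfies (12). It follows that

$$
\max_S\chi f-\frac\Delta4\le\chi\langle F,Z'\rangle<\chi\langle F,Z\rangle\le\frac{\Theta\omega}4 .
$$

Adding these inequalities for the two signs gives $\Delta/2\le\Theta\omega/2$. □

Suppose that $f$ depends only on the first $n'$ variables. We may then form $\Gamma$ from the first $n'+1$ coordinates of the vectors $\bar y$, use $n'+1$ in place of $\nu$ in Steps 3 and 3.1, and extend $A$ by zeros. Theorems 1 and 2 allow singular $A$, so the same proof gives the ratio $(C_qn'\log2m)^{d/2}$. Extra variables used to describe the feasible set thus affect the ratio only through $\log m$.

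For affine constraints, the first RLT relaxation [9] is the linear program

$$
f_{\mathrm{RLT}}=\min\bigl\{\langle F,Z\rangle:\ Z\in\mathcal A,\ \ Z(-g_{i_1},\dots,-g_{i_d})\ge0\ \text{ for all } i_1,\dots,i_d\bigr\}.
$$

Our argument bounds its error independently of the coefficients of the constraints.

**Corollary 1.** *If all $g_i$ are affine and $S$ is bounded with nonempty interior, then, for an absolute constant $C$,*

$$
0\le f_{\min}-f_{\mathrm{RLT}}\le(Cn\log2m)^{d/2}\,\Delta .
$$

**Proof.** The statement is invariant under the normalizations of Section 2. In place of Lemma 3, take a minimizer of $T$ on the compact set $\{p\le r\}$. It satisfies the conclusion of that lemma with $\epsilon=0$. In Theorem 1 the last pair then vanishes, and $M_i=2a_ia_i^{\mathrm T}$. Every $L_i$ can therefore be taken to be a single row, and the affine functions $\ell_i\pm L_i$ are nonnegative on $S$.

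By Farkas' lemma, every affine function that is nonnegative on the polytope $S$ is a nonnegative combination of the $-g_i$. An RLT-feasible tensor $Z$ is thus nonnegative on every $d$-tuple of such functions. In the proof of Theorem 2, this gives $v\in\mathcal C$ at every inner node. At a leaf, expand each factor as

$$
L=\tfrac12(\ell+L)-\tfrac12(\ell-L),\qquad \ell=\tfrac12(\ell+L)+\tfrac12(\ell-L).
$$

The triangle inequality gives $N\le\pi$, so outcome (b) never occurs.

Repeat Step 3 at this $Z$. By Lemma 4, outcome (c) is eventually reached. Then (12) holds with $\Delta$ in place of $\omega$. Since $f_{\min}\le0$, the upper bound follows. The lower bound holds because every tensor in $\mathcal M$ is RLT-feasible. □

## 5. Test problems and comparison

We give two families of test problems, both with $O(n)$ linear constraints. The degree $d\ge2$ is fixed throughout this section.

**Theorem 4.** *For $n\ge d$ there is a polynomial of degree $d$ on $S=[-1,1]^n$ such that $f_{\max}-f_{\mathrm{RLT}}\ge c_d\,n^{(d-1)/2}\Delta$, where $c_d>0$.*

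**Proof.** Let $f=\sum_{|I|=d}\varepsilon_I\prod_{i\in I}x_i$ with independent random signs. By Hoeffding's inequality and a union bound over the $2^n$ vertices, some choice of signs has $\Delta=O(n^{(d+1)/2})$.

Define $Z$ by giving the constant monomial the value $1$, the monomial $\prod_{i\in I}x_i$ with $|I|=d$ the value $-\varepsilon_I$, and all other monomials the value $0$. A product of $d$ factors $1\pm x_i$ then receives the value $0$, $1$ or $2$. So $Z$ is feasible and $f_{\mathrm{RLT}}\le-\binom nd$. Since $f_{\max}\ge0$, the result follows. □

The second family concerns low-degree polynomial tests, a standard model for studying average-case hardness [17]. It combines a variant of the planted sparse vector model [16] with the spiked tensor model discussed in [17], using the same hidden direction in both.

**Theorem 5.** *For every $\delta>0$ there are $c>0$ and distributions $\mathbb P$, $\mathbb Q$ on instances of $(P)$ with $102n$ linear constraints, such that the following hold as $n\to\infty$.*

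(1) *With probability $1-o(1)$, we have $\Delta=O(\sqrt n)$ under $\mathbb Q$ and $\Delta\ge n^{d/2-\delta}$ under $\mathbb P$.*

(2) *Uniformly over polynomials $\varphi$ of degree at most $n^c$ in the data of the instance,*

$$
|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\varphi}.
$$

**Proof.** The instances are

$$
f(x)=\langle W,x^{\otimes d}\rangle,\qquad 
S=\{x\in[-n,n]^n:\ a_i^{\mathrm T}x\le1,\ i=1,\dots,100n\}.
$$

Under $\mathbb Q$, all entries of $W$ and of the $a_i$ are independent standard normal variables.

To define $\mathbb P$, put $\gamma=\min\{\delta/(2d),1/4\}$, $\rho=n^{-1/2+\gamma}$ and $\theta=n^{d/4-\gamma}$. Draw a uniform unit vector $u$. Add $\theta u^{\otimes d}$ to $W$, and replace the component of each $a_i$ along $u$ by an independent copy of

$$
V=(\rho-\beta)/\sqrt\rho+\sqrt\rho\,\zeta .
$$

Here $\beta$ is Bernoulli with mean $\rho$, and $\zeta$ is an independent standard normal variable. Thus $\mathbb EV=0$ and $\mathbb EV^2=1$.

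(1) Under $\mathbb Q$, the average of $\max\{a_i^{\mathrm T}x,0\}$ over $i$ has mean $(2\pi)^{-1/2}$ for each unit vector $x$. By symmetrization and contraction [18], its largest downward deviation on the sphere has expectation at most $2\sqrt{n/(100n)}=1/5$. By Gaussian concentration, with probability $1-o(1)$ the average exceeds $1/10$ on the whole sphere, so that $S\subseteq10B$. A union bound over products of nets gives $\max_B|f|=O(\sqrt n)$ with probability $1-o(1)$. Hence $\Delta=O(\sqrt n)$.

Under $\mathbb P$, with probability $1-o(1)$, all copies of $V$ are at most $\sqrt\rho\ln n$, and $f(u)\ge\theta/2$. Then $u/(\sqrt\rho\ln n)\in S$. Since $f(0)=0$, for large $n$ we get

$$
\Delta\ge\tfrac12\theta\rho^{-d/2}(\ln n)^{-d}\ge n^{d/2-\delta}.
$$

(2) Let $c=\gamma/(4d)$ and $K=\lfloor n^c\rfloor$, with $n$ so large that $K\ge d$. Let $h_\alpha$ be the orthonormal Hermite basis under $\mathbb Q$. By the Cauchy–Schwarz inequality, it suffices to prove

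$$
\Sigma:=\sum_{|\alpha|\le K}(\mathbb E_{\mathbb P}h_\alpha)^2=1+o(1).
$$

Put $\eta_j=\mathbb Eh_j(V)$, so that $\eta_1=\eta_2=0$. Given $u$, expectation on the degree-$j$ Hermite space of $a_i$ is represented by $\eta_jh_j(u^{\mathrm T}a_i)$. On that of $W$ it is represented by $\theta^jh_j(\langle W,u^{\otimes d}\rangle)/\sqrt{j!}$.

For independent directions $u,u'$ with $t=u^{\mathrm T}u'$, the corresponding inner products are $\eta_j^2t^j$ and $(\theta^2t^d)^j/j!$. These multiply over the conditionally independent parts of the data. Retaining the terms of total degree at most $K$ gives

$$
\Sigma\le\sum_{b=0}^K\frac{\mathbb E\,\xi^b}{b!},\qquad 
\xi=\theta^2|t|^d+100n\sum_{j=3}^K\eta_j^2|t|^j . \tag{13}
$$

The identity $\sqrt{j!}\,h_j(x)=\mathbb E(x+\mathrm i\zeta')^j$, with $\zeta'$ standard normal, and Minkowski's inequality give

$$
|\eta_j|\le\bigl(\rho^{1/j-1/2}+3\sqrt j\bigr)^j .
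$$

So $\eta_j^2\le(16K)^j\rho^{2-j}$ for $3\le j\le K$. Also $\|t\|_{L^s}\le\sqrt{s/n}$ for $s\ge2$. Therefore, uniformly for $1\le b\le K$,

$$
\|\xi\|_{L^b}\le K^dn^{-2\gamma}+100n^{2\gamma}\sum_{j\ge3}\bigl(16K^2n^{-\gamma}\bigr)^j=O(n^{-\gamma/4}).
$$

By (13), $1\le\Sigma\le\exp(O(n^{-\gamma/4}))$. □

A method satisfying (1) with ratio $n^{(d-1)/2-2\delta}$ would distinguish these two distributions. For even $d\ge4$, using $-f^2$ with $f$ of degree $d/2$ gives the analogous conclusion for the weaker guarantee (2), with exponent $d/2-1$. Theorem 5 is a proved limitation of low-degree tests. For arbitrary polynomial-time algorithms it is evidence only.

Table 1 collects the exponents, ignoring logarithmic factors.

**Table 1.** Exponent of $n$ in the ratio, for polynomially many constraints.

| Result | Feasible set | Exponent | $d=3$ | $d=4$ | $d=6$ |
|---|---|---|---|---|---|
| He, Li and Zhang [6], optimal rounding | Convex | $3d/2-1$ | 3.5 | 5 | 8 |
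| Enumeration over a spanner | Convex | $d-1$ | 2 | 3 | 5 |
| Theorem 3 | Convex polynomial constraints | $d/2$ | 1.5 | 2 | 3 |
| Barriers of Theorems 4 and 5 | Polytope | $(d-1)/2$ | 1 | 1.5 | 2.5 |
| He, Li and Zhang [6] | Ball | $d/2-1$ | 0.5 | 1 | 2 |

## 6. Conclusions

Local searches on a penalty term combined with a distance term can give a worst-case global guarantee. For polynomial objectives of fixed degree $d$, under convex polynomial constraints of bounded degree, polynomially many searches achieve the ratio $(C_qn\log2m)^{d/2}$. For linear constraints, the same factor bounds the error of the first RLT relaxation. Both exponents lie within $1/2$ of the barriers in Section 5, whatever the degree, and we have not closed this gap. The constants are large, and we make no claim about practical performance.
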